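# An Exact Exchange Rate Between Null Draws and Sample Size for FDR Control in Structured Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When p-values are estimated from null draws, each structured testing method seems to need its own finite-resource theory. We show that one identity serves them all. For two-sided $z$-tests and $\chi^2_2$ tests, sample each hypothesis until $h$ null draws exceed its statistic. An explicit randomization turns these draws into a p-value with *exactly* the law of the ideal p-value in the same study run on a fraction $h/(h+1)$ of its subjects. Every multiple testing procedure, on any structured hypothesis space, therefore has exactly the FDR and power that it has in the smaller study. No adaptive policy improves this rate uniformly over effect sizes. Resolving p-values down to $t$ costs $(1+o(1))(h+1)\log(1/t)$ draws per true null, which is optimal. The rate extends to all $\chi^2$ tests and to one-sided $z$-tests. The identity also holds sequentially, with each exceedance acting as one interim analysis.

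## 1 Introduction

A geneticist who tests a million markers by permutation pays for two resources, subjects and null draws. The value of a subject is given by a power calculation. The number of null draws is usually set by a rule of thumb, which in this setting asks for $10^8$ per marker [22].

Perets and Mannor [18] study this problem when the hypotheses also carry structure. They replace the p-value by a count likelihood, build decision rules on it, and propose a heuristic for allocating draws. Their work leaves three questions. First, how much power do finite null samples cost a structured procedure? Second, which allocation is optimal? Third, what kind of bandit problem arises when sampling can reduce the uncertainty about a hypothesis only down to a floor?

We answer these by converting one resource into the other: **$h$ exceedances are worth exactly a fraction $h/(h+1)$ of the sample.** The conversion is an equality of distributions, for every number of hypotheses and every effect size. The finite-resource problem thus separates from the structural one. The analyst converts the draws and then applies any method designed for ideal p-values.

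Section 2 reviews related work, and Section 3 constructs the conversion. Section 4 derives FDR and power guarantees with a matching lower bound. Section 5 treats budgets and adaptive allocation, and Section 6 evaluates the bounds. Complete proofs are in the appendices.

## 2 Preliminary Definitions and Related Work

**False discovery rate.** If $V$ of $R$ rejections are false, $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$. Power is the expected number of true discoveries. Structured procedures include weighted Benjamini–Hochberg (BH) [1, 9], posterior thresholding under dependence [21], and masking [14].

**Monte Carlo tests.** Dwass [5] and Jöckel [12] studied the power loss of a single Monte Carlo test, and the latter also its Pitman efficiency. Besag and Clifford [2] introduced stopping at the $h$-th exceedance; see [20] for its power. In multiple testing, Gandy and Hahn [8] and Zhang, Zou and Tse [22] aim to reproduce the decisions of an expensive reference procedure. Closest to us, Fischer, Barry and Ramdas [7] combine Besag–Clifford sampling with early rejection and prove FDR control for BH. These works do not compare the sampled experiment with an ideal one over all procedures. Our results are such a comparison, in the sense of Blackwell [4].

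**Borrowed tools.** Our samplers are distribution-valued Bernoulli factories [13]. Earlier factories exploit positive power series [17], or use negative binomial sampling to get an exactly known error law [11]. We use the Chinese-restaurant link between negative binomial and Poisson laws [24], the cycle counts of Shepp and Lloyd [19], and the positive Taylor coefficients of the inverse error function [10]. That added Gaussian noise mimics subsampling is familiar from data fission [15]. What is new, to our knowledge, is that this noise can be produced exactly, at optimal cost, without observing the p-value.

## 3 Problem Setup and Methods

We keep the three layers of [18].

**Structural layer.** Hypothesis $i\le N$ has a location and an effect $\mu_i\in\mathbb R^d$, and is null when $\mu_i=0$. The joint law of locations and effects is arbitrary.

**Latent p-value layer.** In the *Gaussian model*, the $Z_i\sim N(\mu_i,I_d)$ are independent given the effects. The $\chi^2_d$ test has ideal p-value
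$$p_i=S_d(x_i),\qquad x_i=\|Z_i\|^2/2,\qquad S_d(x)=\Pr(\mathrm{Gamma}(d/2)>x).$$
The case $d=1$ is the two-sided $z$-test. The one-sided $z$-test has $p_i=1-\Phi(Z_i)$. The analyst's statistic is on an unknown monotone scale, so $p_i$ is not observed. The Gaussian model is needed to state power, but not for FDR control.

**Observation layer.** Given $(p_i)\in(0,1)^N$, all null draws are independent, and a draw for $i$ is an *exceedance* with probability $p_i$. A *policy* chooses draws adaptively, may use the locations and external randomness, and stops almost surely. It spends $T_i$ draws on $i$ and sees $K_i$ exceedances there. For one hypothesis we drop the index and write $q=1-p$.

**Definition 1.** For $\gamma\in(0,1)$, the *$\gamma$-study* observes ideal p-values with effects $\sqrt\gamma\,\mu_i$, as a study with a fraction $\gamma$ of the subjects would. A *$\gamma$-sampler* is a policy whose output has, for every $p$, the law of the p-value of
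$$\sqrt\gamma\,z+\sqrt{1-\gamma}\,\xi,\qquad \xi\sim N(0,I_d),$$
where $z$ is any point with p-value $p$.

Put $\lambda=\gamma/(1-\gamma)$ and $\gamma_h=h/(h+1)$. By the Poisson mixture form of the noncentral $\chi^2$ law, a $\gamma$-sampler for the $\chi^2_d$ test is obtained by returning
$$S_d\Big(\frac{G}{1+\lambda}\Big),\qquad G\mid J\sim\mathrm{Gamma}(d/2+J),\qquad J\sim\mathrm{Poisson}(\lambda x).\tag{1}$$
The task is to generate $J$ without knowing $x$.

### 3.1 The case $d\le2$

Define $f$ by $f(q)=1-e^{-x}$. For $d=2$, $f(q)=q$. For $d=1$,
$$f(q)=\frac\pi4q^2+\frac{\pi^2}{96}q^4+\cdots$$
is also a probability generating function (Lemma 1). A *block* picks a length from the law $f$ and makes that many draws, stopping early at an exceedance. It *fails* if it meets one and is *clean* otherwise.

> **Algorithm 1.** Inputs: an integer $h\ge1$ and a floor $t\in[0,1)$. Put $L=S_d^{-1}(t)\le\infty$.
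> 1. Draw $G\sim\mathrm{Gamma}(d/2)$.
> 2. Run blocks while fewer than $h$ have failed and $G<(h+1)L$. At the $n$-th clean block, with probability $h/(h+n-1)$, add an independent $\mathrm{Exp}(1)$ variable to $G$.
> 3. Return $\max\{t,\;S_d(G/(h+1))\}$.

**Theorem 1 (Exact conversion).** *Let $d\in\{1,2\}$. With $t=0$, Algorithm 1 stops at the $h$-th exceedance and is a $\gamma_h$-sampler. With $t>0$, it stops no later and returns the maximum of $t$ and that output.*

*Proof sketch (Appendix B.1).* A block fails with probability $e^{-x}$, so the number of clean blocks is negative binomial. Step 2 thins this number to a $\mathrm{Poisson}(hx)$ variable.

### 3.2 Other tests

**Theorem 2 (The rate is shared by other tests).** *Let $h\ge1$ be an integer and $0<\gamma<\gamma_h$. Below, $\varrho$ is an integrable function on $(0,1)$ that depends on $d$, $h$ and $\gamma$.*

*(a) Every $\chi^2_d$ test has a $\gamma$-sampler with $\mathbb E_pT\le h/p+\varrho(p)$.*

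*(b) The one-sided $z$-test has a $\gamma$-sampler with $\mathbb E_pT\le h/p+h/q+\varrho(p)$.*

*(c) For the two-sided $z$-test with the sign of $Z$ observed, the signed statistic $\sqrt{\gamma_h}Z+\sqrt{1-\gamma_h}\,\xi$ can be sampled exactly. Under the null, this takes on average at most two draws beyond those of Algorithm 1 with $t=0$.*

*Proof sketch (Appendices B.2 and B.3).* The normal and $\chi_d$ quantile functions are operator monotone. Each therefore splits into a positive power series in $q$ and one in $p$. We generate Poisson variables with these means from the cycles of random permutations.

## 4 Decision Rules and FDR Control

**Rule 1: Convert, then test.** Run a $\gamma$-sampler on each hypothesis. Pass the outputs to any rule $\mathcal R$ that maps locations and p-values to a rejection set.

**Theorem 3 (Separation).** *(a) In the Gaussian model, the effects and the rejection set of Rule 1 have the same joint law as the effects and the rejection set of $\mathcal R$ in the $\gamma$-study. In particular, FDR and power are equal.*

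*(b) Without the Gaussian model, suppose the null $p_i$ are independent, uniform, and independent of the non-null ones. Then the same is true of the outputs, so Rule 1 inherits every finite-sample guarantee that $\mathcal R$ has under this condition. The statement also holds with "super-uniform" in place of "uniform".*

With a floor $t$, the theorem applies to rules that see only $\max(t,p_i)$. BH at level $\tau$ is such a rule for $t=\tau/N$.

For example, take the spatial two-group model of [18] with alternative $\mathrm{Beta}(a,1)$, $a<1$. This is the $\chi^2_2$ model with non-null effects $N(0,(1/a-1)I_2)$. The converted p-values follow the *same* model, with the same null-probability surface and with $a$ replaced by $a(h+1)/(a+h)$. Continuous local FDR formulas then hold without error.

**Rule 2: Plain sequential p-values.** Monotone rules need no conversion. Let $\sigma_i$ be the time of the $h$-th exceedance, and draw $\hat p_i$ uniformly from $(h/(\sigma_i+1),\,h/\sigma_i]$. This is the randomized Besag–Clifford p-value, which is uniform when $p_i$ is. Call $\mathcal R$ *monotone* if lowering p-values never removes a rejection.

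**Theorem 4 (Power of sequential p-values).** *Let $d\in\{1,2\}$ and let $\mathcal R$ be monotone. In the Gaussian model, $\mathcal R(\hat p)$ can be coupled to contain the rejection set of $\mathcal R$ in the $\gamma_h$-study.*

*For BH at level $\tau$, computing $\mathcal R(\hat p)$ never takes more than $(hN/\tau)(1+\log N)$ draws. A true null takes at most $h(1+\log(N/\tau))$ on average.*

The early stopping behind these draw counts is that of [7]. The power guarantee is the new part. The next theorem covers every test of Section 3 and every policy, including those that exploit structure or sample neighbors.

**Theorem 5 (Optimality).** *Let $h=\lceil\gamma/(1-\gamma)\rceil$.*

*(a) Every $\gamma$-sampler sees at least $h$ exceedances almost surely, so $\mathbb E_pT\ge h/p$. For the one-sided test, also $\mathbb E_pT\ge h/q$.*

*(b) Let $\mathcal R$ reject $i$ whenever $p_i\le t_0$, for some $t_0>0$. Suppose a policy has, at every effect vector, at least the power of $\mathcal R$ in the $\gamma$-study. Then, almost surely, it samples every hypothesis that it does not reject to the $h$-th exceedance.*

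*(c) Consider such a policy under the global null. If it rejects $i$ with probability at most $t$, then $\mathbb ET_i\ge h\log(1/t)$. If its FDR is at most $\tau$, then for $N\ge2$ and $\eta\in(0,1)$,*
$$\Pr\Big(\sum_iT_i\ge(1-\eta)\,hN\log N\Big)\ge1-\tau-\frac{2}{(\eta\log N)^2}.$$

*Proof sketch (Appendix C).* Under a large effect $\theta$, a record with $k$ exceedances has probability at least $\exp(-\frac{k}{k+1}\theta^2/2-O(\theta))$. The $\gamma$-study misses with probability at most $\exp(-\gamma\theta^2/2+O(\theta))$.

Thus Algorithm 1 is optimal on every sample path. The samplers of Theorem 2(a,b) are optimal up to an integrable term when $\gamma_{h-1}<\gamma<\gamma_h$. Rule 2 attains the leading term $hN\log N$ for BH.

For $N=1$ and $d\le2$ we also obtain a sharp form of the classical comparison. The ordinary Monte Carlo test with $m$ draws and level $h/(m+1)<1$ is at least as powerful, at all effects, as the ideal test on a fraction $h/(h+1)$ of the sample. No larger fraction has this property.

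## 5 Uncertainty and Allocation

### 5.1 The cost of resolution

Without a floor, the cost $h/p$ has infinite mean under the null. A floor makes it logarithmic.

**Theorem 6 (Optimal budget).** *Let $d\in\{1,2\}$ and $t\in(0,1)$. On a true null, Algorithm 1 has*
$$\mathbb ET\le(h+1)\log(1/t)+2h.$$
*Every policy with the same output law for all $p$ has $\mathbb ET\ge(h+1)L$ on a true null. For $h\ge2$ and any $p$, Algorithm 1 has*
$$\mathbb E_pT\le\min\big\{h/p,\ \ h(1+\sqrt{\pi x})\,t^{-(h+1)/(h-1)}\big\}.$$

Here $L=\log(1/t)$ for $d=2$, and $L\sim\log(1/t)$ as $t\to0$ for $d=1$. So, at the optimum,
$$(\text{draws per true null})\times(\text{fraction of the sample lost})\sim\log(1/t).$$

### 5.2 From exceedances to interim analyses

A study that recruits subjects gradually observes $W_i(\gamma)=\gamma\mu_i+B_i(\gamma)$ for $\gamma\le1$, where the $B_i$ are independent Brownian motions. Its *interim p-value* at $\gamma$ is the p-value of $W_i(\gamma)/\sqrt\gamma$.

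**Theorem 7 (Sequential conversion).** *Let $d\in\{1,2\}$. There is a procedure that emits one p-value immediately after each exceedance. In the Gaussian model, the emitted sequence has the joint law of the interim p-values at $\gamma=\frac12,\frac23,\frac34,\dots$*

This identifies the bandit problem raised in [18]. The null draws of a hypothesis emulate a Gaussian arm with total information 1, whose $l$-th pull adds $1/(l(l+1))$. The floor is the end of the sample.

Any design that uses past interim p-values to choose which hypothesis to advance can be run on null draws, with the same joint law of choices and decisions. In particular, FDR guarantees for bandit multiple testing that hold at arbitrary stopping times [16, 23] carry over.

## 6 Evaluations

We evaluate the bounds for $N=10^6$, $\tau=0.05$ and $t=\tau/N$. Entries are expected draws per true null, computed from the theorems; no simulations were run.

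| $h$ | Sample retained | Rule 1, at most | Rule 2, at most | Any policy, at least | Fixed $m$, about |
|---|---|---|---|---|---|
| 4 | 80% | 93 | 72 | 67 | $8\times10^7$ |
| 9 | 90% | 187 | 161 | 151 | $1.8\times10^8$ |
| 19 | 95% | 375 | 339 | 319 | $3.8\times10^8$ |
| 99 | 99% | 1880 | 1764 | 1664 | $2\times10^9$ |

The last two columns concern tests of size $t$ with the power guarantee of Theorem 5(b). With $m$ fixed draws, such a test must reject whenever it sees fewer than $h$ exceedances, which forces $m+1\ge h/t$. Non-nulls can cost far more than nulls; Theorems 4 and 6 bound their cost.

## 7 Conclusions and Limitations

Finite null sampling can be made exactly equivalent to a known reduction in sample size. The exchange rate is $h/(h+1)$, whatever the structure or the decision rule.

**Limitations.**

1. The lower bounds concern exact conversion, or power guarantees at all effect sizes. A policy tuned to one prior and one level may be cheaper.
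2. The sample-size reading needs the Gaussian model, although Theorems 1, 2 and 3(b) do not.
3. Theorems 4, 6 and 7 are proved only for $d\le2$.
4. We count null draws, not arithmetic, and we assume that draws are independent across hypotheses.

## References

1. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.
2. J. Besag and P. Clifford. Sequential Monte Carlo p-values. *Biometrika*, 1991.
3. R. Bhatia. *Matrix Analysis*. Springer, 1997.
4. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
5. M. Dwass. Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.*, 1957.
6. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
7. L. Fischer, T. Barry and A. Ramdas. Multiple testing with anytime-valid Monte Carlo p-values. arXiv:2404.15586.
8. A. Gandy and G. Hahn. MMCTest: a safe algorithm for implementing multiple Monte Carlo tests. *Scand. J. Statist.*, 2014.
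9. C. Genovese, K. Roeder and L. Wasserman. False discovery control with p-value weighting. *Biometrika*, 2006.
10. L. Carlitz. The inverse of the error function. *Pacific J. Math.*, 1963.
11. M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017.
12. K.-H. Jöckel. Finite sample properties and asymptotic efficiency of Monte Carlo tests. *Ann. Statist.*, 1986.
13. M. Keane and G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
14. L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. *JRSS B*, 2018.
15. J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.
16. Z. Lin, W. Ma, Z. Ren and Y. Wei. Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.
17. L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stoch. Proc. Appl.*, 2019.
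18. B. Perets and S. Mannor. Finite resources false discovery rate control in structured hypothesis spaces. arXiv:2606.15393.
19. L. Shepp and S. Lloyd. Ordered cycle lengths in a random permutation. *Trans. AMS*, 1966.
20. I. Silva, R. Assunção and M. Costa. Power of the sequential Monte Carlo test. *Sequential Analysis*, 2009.
21. W. Sun and T. Cai. Large-scale multiple testing under dependence. *JRSS B*, 2009.
22. M. Zhang, J. Zou and D. Tse. Adaptive Monte Carlo multiple testing via multi-armed bandits. *ICML*, 2019.
23. Z. Xu, R. Wang and A. Ramdas. A unified framework for bandit multiple testing. *NeurIPS*, 2021.
24. M. Zhou and L. Carin. Negative binomial process count and mixture modeling. *IEEE TPAMI*, 2015.

## Appendix A Standard results

Write $(a)_n=a(a+1)\cdots(a+n-1)$, and let $[q^n]F$ be the $n$-th coefficient of a power series $F$.

**Wald's identity.** For every policy, $\mathbb E[K_i\mid p]=p_i\,\mathbb E[T_i\mid p]$.

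**Loewner's theorem** [3, Section V.4]. A real function on an interval is operator monotone if it continues analytically to a self-map of the upper half-plane. Operator monotonicity passes to finite pointwise limits. An operator monotone $F$ on $(-1,1)$ has the form
$$F(u)=F(0)+\int_{[-1,1]}\frac{u}{1-su}\,\omega(ds)$$
for a finite positive measure $\omega$.

**Karamata's theorem** [6, Section XIII.5]. Let $b_k\ge0$ and let $\ell$ be slowly varying. If $\sum_kb_kq^k\sim\ell(1/p)/p$ as $p=1-q\downarrow0$, then $\sum_{k\le n}b_k\sim n\ell(n)$.

**Normal hazard.** The function $\phi/(1-\Phi)$ has slope less than 1. It is therefore at most $\sqrt{2/\pi}+z$ for $z\ge0$.

## Appendix B Proofs for the conversion

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $d=1$ and $z(q)=\sqrt{2x}=\Phi^{-1}((1+q)/2)$. Then $f$ is a probability generating function with $f(0)=0$. Moreover, $z(q)=\sum_{k\ge1}z_kq^k$ with $0\le kz_k\le\sqrt{\pi/2}$.*

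*Proof.* We have $z'=\sqrt{\pi/2}\,e^{z^2/2}$. By induction, $z^{(n)}=P_n(z)e^{nz^2/2}$ for polynomials $P_n$ with nonnegative coefficients. So all derivatives of $z$ are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, $z$ equals its Maclaurin series there.

Differentiating $f=1-e^{-z^2/2}$ gives $f'=\sqrt{\pi/2}\,z$. Hence $f$ has nonnegative coefficients, with $f(0)=0$ and $f(1-)=1$. Finally, $z'=\sqrt{\pi/2}/(1-f)$. The coefficients of $1/(1-f)$ are renewal probabilities, so they are at most 1. ∎

The identity $f''(1-f)=\pi/2$ determines the coefficients of $f$ recursively.

**Step 1: clean blocks.** Let $t=0$. Blocks are independent and are clean with probability $f(q)=1-e^{-x}$. A failed block ends at its only exceedance, so the algorithm stops at the $h$-th exceedance. The number of clean blocks equals $n$ with probability
$$\frac{(h)_n}{n!}\,e^{-hx}(1-e^{-x})^n.$$

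**Step 2: thinning.** Let $J$ count the additions to $G$. Given $n$,
$$\mathbb E[s^J\mid n]=\prod_{l=1}^n\frac{hs+l-1}{h+l-1}=\frac{(hs)_n}{(h)_n}.$$
By the binomial series,
$$\mathbb E\,s^J=e^{-hx}\sum_{n\ge0}\frac{(hs)_n}{n!}(1-e^{-x})^n=e^{-hx(1-s)}.$$
So $J\sim\mathrm{Poisson}(hx)$, and the output is (1) with $\lambda=h$.

**Step 3: the floor.** The variable $G$ never decreases. Once $G\ge(h+1)L$, the output without a floor is certain to be at most $t$. ∎

### B.2 Two samplers, and proof of Theorem 2(c)

A *run* is a sequence of draws up to and including the first exceedance. Its mean length is $1/p$.

**Lemma 2 (Poisson sampler).** *Let $\psi_1,\dots,\psi_m$ be power series with nonnegative coefficients and no constant term. Let $c_k$ be the sum of their $k$-th coefficients. Suppose $H$ is an integer with $kc_k\le H$ for all $k>k_0$. Then independent $\mathrm{Poisson}(\psi_j(q))$ variables can be generated from $H$ runs and, on average, at most $\sum_{k\le k_0}kc_k$ further draws.*

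*Proof.* A run has $n$ non-exceedances with probability $pq^n$. Given $n$, draw a uniform permutation of $n$ symbols, and let $C_k$ count its $k$-cycles. By Cauchy's formula and $p=\exp(-\sum_kq^k/k)$,
$$\Pr(C_k=a_k\text{ for all }k)=p\prod_k\frac{(q^k/k)^{a_k}}{a_k!}.$$
So the $C_k$ are independent $\mathrm{Poisson}(q^k/k)$ variables.

Pool $H$ runs. For $k>k_0$, keep each $k$-cycle with probability $kc_k/H$. For $k\le k_0$, make $\mathrm{Poisson}(c_k)$ trials of $k$ fresh draws each, and keep the trials with no exceedance. In both cases $\mathrm{Poisson}(c_kq^k)$ items are kept, independently over $k$. Assign each to type $j$ with probability $[q^k]\psi_j/c_k$. ∎

**Lemma 3 (Gaussian sampler).** *Let $v=\sum_{k\ge1}v_kq^k$ with $0\le kv_k\le\kappa$. Given $J\sim\mathrm{Poisson}(\lambda v^2/2)$, one can generate $N(v,1/\lambda)$. The expected number of further runs is at most*
$$\tfrac12e^{-\lambda v^2/2}\big(1+\kappa\sqrt{2\lambda/\pi}\big).$$

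*Proof.* Put $\nu=\sqrt\lambda\,v$, and draw $w>0$ with $w^2/2\sim\mathrm{Gamma}(1/2+J)$. Then $w$ has density $\phi(w-\nu)+\phi(w+\nu)$. The part of this density on $\{J=0\}$ is $2\phi(w)e^{-\nu^2/2}$.

If $J=0$, toss a fair coin. On heads, generate $\mathrm{Poisson}(w\nu)$ by Lemma 2 from $\lceil w\kappa\sqrt\lambda\rceil$ runs, and replace $w$ by $-w$ if the result is zero. The negative values then have density
$$\phi(w)e^{-\nu^2/2-\nu w}=\phi(-w-\nu)\quad\text{at }-w.$$
The positive values retain the density $\phi(w-\nu)$. The result is $N(\nu,1)$, and we divide it by $\sqrt\lambda$. The cost follows from $\mathbb E[w\mid J=0]=\sqrt{2/\pi}$. ∎

**Proof of Theorem 2(c).** Apply Lemma 3 with $v=z(q)=|Z|$, $\lambda=h$, $\kappa=\sqrt{\pi/2}$, and the count $J$ from Algorithm 1. Multiply the result by $\sqrt{\gamma_h}\,\mathrm{sign}(Z)$. Since $\gamma_h/h=1-\gamma_h$, this has the required law. Under the null, the expected number of further draws is at most
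$$\frac{1+\sqrt h}2\int_0^1e^{-hz^2/2}\,\frac{dp}p\le\frac{1+\sqrt h}2\int_0^\infty e^{-hz^2/2}\big(\sqrt{2/\pi}+z\big)\,dz=\frac{(1+h^{-1/2})^2}2\le2.\qquad∎$$

### B.3 Proof of Theorem 2(a,b)

**Lemma 4 (Splitting the quantile function).** *Let $r$ be the quantile function of $\chi_d$ or of $N(0,1)$. Then*
$$r(q)=c+A(q)-\bar A(p),$$
*where $A$ and $\bar A$ are power series with nonnegative coefficients and no constant term. The coefficients $A_k$ of $A$ satisfy*
$$kA_k\to0,\qquad\limsup_{n}\ n\,[q^n](A^2/2)\le1.$$
*For $N(0,1)$, one can take $c=0$ and $\bar A=A$.*

*Proof.* **Step 1: operator monotonicity.** Let $F_n$ be the distribution function with density proportional to $s^{d-1}(1-s^2/(2n))^n$ on $[0,\sqrt{2n}]$. For the normal law, take $d=1$ and the interval $[-\sqrt{2n},\sqrt{2n}]$.

On its support, $F_n$ agrees with a real polynomial whose critical values are all real. Its inverse $r_n$ therefore continues analytically from $(0,1)$ to the upper half-plane. The continuation takes no real value, because $F_n(r_n(q))=q$. Since $r_n'>0$ on $(0,1)$, it maps into the upper half-plane. Hence $r_n$ is operator monotone, and so is its pointwise limit $r$.

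**Step 2: the splitting.** Use Loewner's representation with $u=2q-1$. For $s\in[0,1]$,
$$\frac u{1-su}=-\frac1{1+s}+\frac2{(1+s)^2}\sum_{k\ge1}\Big(\frac{2s}{1+s}\Big)^{k-1}q^k.$$
For $s<0$, the integrand is minus the same expression with $(|s|,p)$ in place of $(s,q)$. Integrating gives the splitting, with nonincreasing coefficients. For the normal law, $r(q)=-r(p)$, so we may replace both series by their average and take $c=0$.

**Step 3: the coefficients.** Put $\ell(n)=(2\log n)^{-1/2}$. As $p\downarrow0$, the Gaussian tail of either law gives $r'(q)\sim1/(p\,r(q))\sim\ell(1/p)/p$. Since $\bar A'(p)$ stays bounded, $A'(q)\sim\ell(1/p)/p$. Karamata's theorem gives $\sum_{k\le n}kA_k\sim n\ell(n)$.

For fixed $\delta\in(0,1)$, the terms with $(1-\delta)n<k\le n$ therefore sum to $(1+o(1))\delta n\ell(n)$. By monotonicity, they sum to at least $(1+o(1))(1-\delta)\delta n^2A_n$. Letting $\delta\downarrow0$ gives $nA_n\le(1+o(1))\ell(n)$. It follows that $\sum_{j\le n}A_j\le(1+o(1))\sqrt{2\log n}$.

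Now
$$n\,[q^n](A^2/2)=\sum_{k<n}kA_kA_{n-k}.$$
The terms with $k\le n/2$ contribute at most $A_{\lfloor n/2\rfloor}\sum_{k\le n}kA_k=O(\ell(n)^2)$, which tends to zero. The others contribute at most $(1+o(1))\ell(n)\sum_{j\le n}A_j\le1+o(1)$. ∎

In both remaining proofs, $\lambda=\gamma/(1-\gamma)<h$, and $C$ denotes a constant free of $p$.

**Proof of (a).** Since $r(0+)=0$, we have $\bar A(1)=c<\infty$. Write
$$r=A(q)+c\,g,\qquad g=1-\bar A(p)/c,$$
and omit all terms involving $g$ if $c=0$.

To flip a coin with success probability $g$, pick a length from the law $\bar A/c$ and succeed if that many draws contain a non-exceedance. Stopping at the first one costs $g/q$ draws on average, by Wald's identity. Next,
$$\lambda x=\lambda r^2/2=\lambda A^2/2+(\lambda cA)\,g+(\lambda c^2/2)\,g^2.$$

By Lemmas 2 and 4, $h$ runs and on average at most $C$ further draws give independent Poisson variables with means $\lambda A^2/2$ and $\lambda cA$. Thin the second with one $g$-coin per item. Thin an independent $\mathrm{Poisson}(\lambda c^2/2)$ variable with two $g$-coins per item. The sum of the three counts is $\mathrm{Poisson}(\lambda x)$, so (1) applies.

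The coins cost at most $\lambda(cA+c^2)g/q\le\lambda(r+c)r/q$ draws on average. This is integrable, because $r=O(q^{1/d})$ as $q\downarrow0$ and $r^2=O(\log(1/p))$ as $p\downarrow0$. ∎

**Proof of (b).** Here $z=A(q)-A(p)$. It suffices to generate $N(z,1/\lambda)$ and multiply by $\sqrt\gamma$.

For any $\lambda'>0$, Lemmas 2–4 generate $N(A(q),1/\lambda')$ at expected cost at most
$$\frac{\lfloor\lambda'\rfloor+1}p+C+\frac{C\,e^{-\lambda'A(q)^2/2}}p.$$
The last term is integrable in $p$, because $A(q)\ge\max(z,0)$. Exchanging the two outcomes of a draw generates $N(A(p),1/\lambda')$, with the symmetric bound.

Choose $\lambda_1\in(\lambda,h)$, and define $\lambda_2$ by $1/\lambda_1+1/\lambda_2=1/\lambda$. Make one pilot draw. If it is a non-exceedance, use precision $\lambda_1$ for $A(q)$ and $\lambda_2$ for $A(p)$. Otherwise swap the precisions. In either case, the difference of the two independent variables is $N(z,1/\lambda)$.

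With $H=\lfloor\lambda_2\rfloor+1$, the expected cost is, up to an integrable function, at most
$$q\Big(\frac hp+\frac Hq\Big)+p\Big(\frac Hp+\frac hq\Big)\le\frac hp+\frac hq+2H.\qquad∎$$

## Appendix C Proofs for the decision rules

### C.1 Proof of Theorem 3

Given the effects, the variables $\sqrt\gamma Z_i+\sqrt{1-\gamma}\,\xi_i$ are independent $N(\sqrt\gamma\mu_i,I_d)$. This proves (a).

For (b), the samplers apply a fixed Markov kernel independently to each coordinate. By the case $\mu_i=0$ of (a), the kernel preserves the uniform law. It is stochastically monotone in $p$, by (1) for the $\chi^2_d$ tests and directly for the one-sided test. So it also preserves super-uniformity. ∎

### C.2 Proof of Theorem 4

**Power.** When $p$ is uniform, $\Pr(\sigma\ge n)=\min(1,h/n)$, so $\hat p$ is uniform. Given $\sigma=n$, the law of $p$ is $\mathrm{Beta}(h+1,n-h+1)$, which decreases stochastically in $n$.

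Under $\mu\ne0$, the density of $p$ is decreasing, by the monotone likelihood ratio of the noncentral $\chi^2$ family. The likelihood ratio of the first $\sigma$ draws is the null conditional mean of this density given $\sigma$. It therefore increases with $\sigma$. By the Neyman–Pearson lemma, $\{\hat p\le\alpha\}$ is most powerful among level-$\alpha$ tests based on these draws.

Comparing the output of Algorithm 1, with $t=0$, to $\alpha$ is one such test. Hence $\hat p$ is stochastically no larger than the p-value of the $\gamma_h$-study. Given the effects, couple the coordinates independently so that this order holds pointwise, and use the monotonicity of $\mathcal R$.

**Cost.** In each round, make one draw for every hypothesis that has not reached $h$ exceedances. Let $D_n$ be their number after $n$ rounds. Each of them has $\hat p_i\le h/(n+1)$.

Stop when $D_n=0$ or $h/(n+1)\le\tau D_n/N$. In the second case BH rejects all unfinished hypotheses, and its rejection set does not depend on their exact p-values.

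Before stopping, $1\le D_n<hN/(\tau(n+1))$. So there are fewer than $hN/\tau$ rounds, and the total cost is at most
$$\int_0^{hN/\tau}\min\Big(N,\frac{hN}{\tau s}\Big)ds=\frac{hN}\tau(1+\log N).$$
A true null costs on average at most $\int_0^{hN/\tau}\min(1,h/s)\,ds=h(1+\log(N/\tau))$. ∎

### C.3 Proof of Theorem 5

Fix $i$ and a unit vector $e$, with $e=1$ for the one-sided test. Let $\Pr_\theta$ denote the Gaussian model with $\mu_i=\theta e$ and all other effects zero.

**Lemma 5.** *Let $E$ be an event determined by a policy when it stops. Suppose $\Pr_\theta(E)\le\exp(-\gamma\theta^2/2+O(\theta))$ as $\theta\to\infty$. Then, for every vector $p$, $K_i\ge\gamma/(1-\gamma)$ almost surely on $E$.*

*Proof.* A record is a finite sequence of chosen indices and outcomes, so there are countably many. Consider one with $k_j$ exceedances and $n_j$ non-exceedances for hypothesis $j$. Given $p$, the probability of stopping with this record and with $E$ is
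$$c\prod_jp_j^{k_j}q_j^{n_j},$$
where $c\ge0$ does not depend on $p$.

Suppose $c>0$, and put $k=k_i$. Then $\Pr_\theta(E)\ge c'\,\mathbb E_\theta[p_i^kq_i^{n_i}]$ for a constant $c'>0$. Restrict $Z_i$ to the unit ball around $(2+\theta/(k+1))e$. This ball has probability
$$\exp\Big(-\frac{k^2}{(k+1)^2}\frac{\theta^2}2+O(\theta)\Big).$$
On it, $q_i$ is bounded away from zero and $p_i^k=\exp(-\frac k{(k+1)^2}\frac{\theta^2}2+O(\theta))$. Hence
$$\Pr\nolimits_\theta(E)\ge\exp\Big(-\frac k{k+1}\frac{\theta^2}2-O(\theta)\Big),$$
which forces $k/(k+1)\ge\gamma$. ∎

For any $t_0>0$, the $i$-th p-value of the $\gamma$-study exceeds $t_0$ with probability at most $\exp(-\gamma\theta^2/2+O(\theta))$.

**(a)** Apply Lemma 5 to the event that the output exceeds $t_0$. Let $t_0\downarrow0$ and use Wald's identity. For the one-sided test, exchange the two outcomes to get the second bound.

**(b)** Under $\Pr_\theta$, power is the probability of rejecting $i$. So Lemma 5 applies to the event $E_i$ that $i$ is not rejected.

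**(c)** By (b) and Wald's identity, $\mathbb ET_i\ge h\,\mathbb E[\mathbf 1_{E_i}/p_i]$. Pointwise,
$$\frac{\mathbf 1_{E_i}}{p_i}\ge\frac{\mathbf 1\{p_i>t\}}{p_i}+\frac{\mathbf 1_{E_i}-\mathbf 1\{p_i>t\}}t.$$
If $\Pr(E_i)\ge1-t$, the right side has mean at least $\log(1/t)$.

If the FDR is at most $\tau$, then under the global null nothing is rejected with probability at least $1-\tau$. On that event $\sum_iT_i\ge\sum_i\min(\sigma_i,hN)$, by (b). The summands on the right are independent. From $\Pr(\sigma_i\ge n)=\min(1,h/n)$, each has mean at least $h\log N$ and second moment at most $2h^2N$. Chebyshev's inequality finishes the proof. ∎

## Appendix D Proofs for allocation

### D.1 Proof of Theorem 6

Put $\Lambda=-\log S_d$. Then
$$1/\Lambda'(x)=\int_0^\infty(1+s/x)^{d/2-1}e^{-s}\,ds.$$
For $d\le2$, this is nondecreasing in $x$ and at most 1. So $\Lambda$ is concave and $\Lambda(x)\ge x$. Also $\Lambda(0)=0$, $\Lambda(1)<2$ and $\Lambda(L)=\log(1/t)$.

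Draw in advance the initial value of $G$, the exponential increments, and the decisions to add them. Let $M$ be the number of increments needed to reach $(h+1)L$. Let $n^*$ be the clean block at which this happens, with $n^*=0$ if $M=0$.

The initial value is stochastically at most $\mathrm{Exp}(1)$. So $M$ lies stochastically between a $\mathrm{Poisson}((h+1)L)$ variable and one plus such a variable. The event $\{n\le n^*\}$ is independent of the decision at the $n$-th clean block, so
$$\mathbb EM=\mathbb E\sum_{n=1}^{n^*}\frac h{h+n-1}.\tag{2}$$

**Step 1: a formula for the null cost.** For $k\le h$, the algorithm sees a $k$-th exceedance exactly when at least $k$ of the first $n^*+k-1$ blocks fail. A block fails with the probability that a standard exponential exceeds $x$. Thus $\Pr_p(K\ge k)=\Pr(X_k>x)$, where $X_k$ is the $k$-th largest of $n^*+k-1$ standard exponentials, and $X_k=0$ if $n^*=0$. By Wald's identity, the null cost is
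$$\int_0^1\mathbb E_pK\,\frac{dp}p=\sum_{k=1}^h\mathbb E\Lambda(X_k).$$

**Step 2: the upper bound.** We have $\mathbb E[X_k\mid n^*]=\sum_{l=k}^{n^*+k-1}1/l$. By (2), $h\,\mathbb EX_h=\mathbb EM$. Also $\mathbb EX_k\le\mathbb EX_h+\sum_{l=k}^{h-1}1/l$. Summing over $k$,
$$\sum_{k=1}^h\mathbb EX_k\le\mathbb EM+h-1\le(h+1)L+h.$$
By Jensen's inequality and concavity, the null cost is at most
$$h\Lambda\Big(\frac{h+1}hL+1\Big)\le(h+1)\Lambda(L)+h\Lambda(1)\le(h+1)\log(1/t)+2h.$$

**Step 3: the lower bound.** The output of Algorithm 1 exceeds $t$ exactly when $K=h$, which has probability $\Pr(X_h>x)$. By Lemma 5, any policy with the same output law sees at least $h$ exceedances whenever its output exceeds $t$. By Wald's identity, its null cost is at least
$$h\,\mathbb E\Lambda(X_h)\ge h\,\mathbb EX_h=\mathbb EM\ge(h+1)L.$$

**Step 4: arbitrary $p$.** The bound $h/p$ is Wald's identity. For the other bound, let $n_j$ be the clean block of the $j$-th addition, with $n_0=0$. Given $n_j=n$, the wait for the next addition has mean
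$$\sum_{s\ge0}\frac{(n)_s}{(n+h)_s}=\frac{n+h-1}{h-1}.$$
For $n\ge1$, this sum is $\mathbb E[1/(1-U)]$ with $U\sim\mathrm{Beta}(n,h)$; for $n=0$ it is 1. Hence $\mathbb E[n_j+h-1]=(h-1)(h/(h-1))^j$.

The algorithm runs at most $n^*+h-1$ blocks, where $n^*=n_M$ and $M$ is independent of $(n_j)$. So the expected number of blocks is at most
$$(h-1)\,\mathbb E\Big(\frac h{h-1}\Big)^M\le h\,e^{(h+1)L/(h-1)}\le h\,t^{-(h+1)/(h-1)}.$$
A block has mean length $e^{-x}/p$. This equals 1 for $d=2$. For $d=1$ it is at most $1+\sqrt{\pi x}$, by the normal hazard bound. Multiplying the two bounds proves the claim. ∎

### D.2 Proof of Theorem 7

**Step 1: the target.** Fix $z$, and let $Y_l=lz+\xi_1+\dots+\xi_l$ with independent standard normal $\xi_j$. If $z$ is replaced by $Z\sim N(\mu,I_d)$, then $Y_l/(l+1)$ is a Gaussian process with mean $\gamma_l\mu$. For $l\le l'$, its covariance is
$$\frac{ll'+l}{(l+1)(l'+1)}I_d=\gamma_lI_d.$$
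So it has the law of $(W(\gamma_l))_l$. It suffices to generate $R_l=\|Y_l\|$ after the $l$-th exceedance, with the correct joint law for every $z$.

**Step 2: a mixture form.** Relative to $z=0$, the vector $(Y_1,\dots,Y_l)$ has density $\exp(\langle z,Y_l\rangle-lx)$. When $z=0$, the direction of $Y_l$ is uniform and independent of $(R_1,\dots,R_l)$. So the relative density of $(R_1,\dots,R_l)$ depends on $R_l$ alone. The law of the earlier norms given $R_l$ is therefore free of $z$.

Moreover, $R_l^2/(2l)$ has law $\mathrm{Gamma}(d/2+J)$ with $J\sim\mathrm{Poisson}(lx)$. Hence there are laws $Q_l(\cdot\mid j)$, free of $z$, with
$$\mathrm{Law}(R_1,\dots,R_l)=\sum_{j\ge0}e^{-lx}\frac{(lx)^j}{j!}\,Q_l(\cdot\mid j).\tag{3}$$

**Step 3: online generation.** Each exceedance yields an independent $\mathrm{Poisson}(x)$ count, by Algorithm 1 with $h=1$ and $t=0$. Let $J_l$ be the sum of the first $l$ counts.

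Suppose $(R_1,\dots,R_l)$ has been generated from $J_1,\dots,J_l$ and external randomness, with law (3) for every $x$. Given $J_{l+1}$, the earlier counts are multinomial. So the conditional law of $(R_1,\dots,R_l)$ given $J_{l+1}=j$ is free of $x$.

This conditional law and the corresponding marginal of $Q_{l+1}(\cdot\mid j)$ have the same $\mathrm{Poisson}((l+1)x)$ mixture for every $x>0$. Comparing power series in $x$ shows that they are equal for every $j$.

Draw $R_{l+1}$ from the conditional law of the last coordinate under $Q_{l+1}(\cdot\mid J_{l+1})$, given the values already generated. Then (3) holds for $l+1$. Emitting $S_d\big(R_l^2/(2l(l+1))\big)$ at stage $l$ completes the proof. ∎
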